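# APPROXIMATING THE OPTIMAL CURRICULUM FOR LINEAR MODELS: DYNAMIC VERSUS INSTANTANEOUS HARDNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how well a curriculum driven by sample hardness can compete with the best ordering of the training data. The approximation bound known for dynamic instance hardness (DIH) assumes that training follows a diminishing-returns function. We drop this assumption and analyze two actual learners with batch size one: SGD on interpolating least squares, and dual coordinate ascent for $\ell_2$-regularized linear prediction with any nonnegative convex loss. Progress is measured by squared distance to the interpolant and by the dual objective, respectively.

On every dataset of $n$ samples, a parameter-free variant of DIH sampling achieves, with probability $0.9$, a $1-\epsilon$ fraction of the progress of the best $k$-step curriculum in $\tilde O((k+nk^{1/3})/\epsilon)$ steps. It evaluates only the sample it trains on. If scans of the dataset are allowed, $O(k\epsilon^{-1}\log^2(1/\epsilon))$ steps suffice in expectation. For large $n$, this is optimal up to logarithms among curricula that see only residuals.

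Instantaneous hardness cannot match this. For small $\epsilon$ and $k\ge\epsilon^{-2}$, we construct a least-squares dataset on which every rule that samples by a monotone function of the current loss needs more than $k\epsilon^{-6/5}$ steps. For suitable $k$, stale hardness accumulated over time is therefore polynomially faster on this dataset than every such rule, even one given all current losses for free.

## 1 INTRODUCTION

We study whether the hardness values produced during training contain enough information to build a near-optimal curriculum. Let $a_t(i)$ be the instantaneous hardness of sample $i$ at step $t$. For least squares we take the absolute residual. Zhou, Wang & Bilmes (2020) proposed to average this quantity over time and to train on samples whose average is large. They called the average *dynamic instance hardness*. Since they record $a_t(i)$ only when $i$ is trained on, their curriculum needs no extra inference.

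Two claims motivate that proposal. The first is that it approximates the optimal curriculum. Their bound assumes that DIH is the marginal gain of an unknown diminishing-returns function, which they do not derive from a training algorithm. The second is that history is a better guide than the current loss. They support this by experiments.

We prove versions of both claims for linear models. Writing $i_t$ for the sample trained on at step $t$, we use the score

$$r_{t+1}(i)=r_t(i)+a_t(i)\,\mathbb 1[i=i_t],\qquad r_0(i)=0. \tag{1}$$

Thus $r_t(i)/t$ is a running mean of observed hardness. An unselected sample records a zero here, whereas the original DIH freezes its mean.

Our benchmark is the best sequence of $k$ samples, chosen with full knowledge of the data and the solution. The table gives the number of steps needed to achieve a $1-\epsilon$ fraction of its progress.

| Curriculum | Information used | Steps | Result |
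|---|---|---|---|
| DIH sampling | trained samples only | $\tilde O((k+nk^{1/3})/\epsilon)$, with probability $0.9$ | Theorem 1 |
| DIH with scans | full scans | $O(k\epsilon^{-1}\log^2(1/\epsilon))$, in expectation | Theorem 2 |
| Any rule | all past and current residuals | $\Omega(k/\epsilon)$ in the worst case, for large $n$ | Theorem 3 |
| Any instantaneous rule (Definition 1) | unrestricted | $>k\epsilon^{-6/5}$ in the worst case, for small $\epsilon$ and $k\ge\epsilon^{-2}$ | Theorem 4 |

### 1.1 RELATED WORK

Weinshall & Amir (2018) analyze how sample difficulty affects a single SGD step. Shalev-Shwartz & Wexler (2016) use bandit sampling, mixed equally with uniform sampling, to obtain an ensemble with small maximal loss. Borsos et al. (2018) learn a sampling distribution that competes with the best fixed one in gradient variance. Glasmachers & Dogan (2013) adapt coordinate frequencies to observed progress. To our knowledge, no earlier result compares a hardness-based sampler with the best ordered sequence of updates for these learners. The standard analysis of uniform coordinate sampling (Nesterov, 2012; Lu & Xiao, 2015) gives $O(nk/\epsilon)$ in our terms.

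Training on the currently hardest sample in least squares is the greedy Kaczmarz method (Nutini et al., 2016). It is also matching pursuit, with the inputs as the dictionary. On the convex hull of the dictionary, its worst-case error decays as $T^{-0.182\ldots}$ (Livshits, 2009; Klusowski & Siegel, 2023). Methods that rescale or refit the model attain the optimal $T^{-1/2}$ (Jones, 1992; DeVore & Temlyakov, 1996), and Livshits (2006) obtains rates that are sharp in the power scale for a recursive greedy algorithm.

Theorem 2 is a relative of these positive results, and Theorem 3 adapts the standard example showing that $T^{-1/2}$ is optimal. Our main contributions are Theorems 1 and 4. Theorem 1 neither searches the dictionary nor changes the update. Theorem 4 has a weaker exponent than the lower bound for matching pursuit, but one dataset defeats greedy, uniform, loss-proportional and easy-first sampling, together with all their adaptive mixtures.

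We borrow three proof ideas. The weighted quadratic potential comes from randomized coordinate descent. Sampling by accumulated reward is known to behave like multiplicative weights (Beggs, 2005). Setting aside steps with unusually large residuals follows the width reduction of Christiano et al. (2011). The resulting cube root also appears in the complexity of minimizing a maximal loss (Carmon et al., 2021).

## 2 HARDNESS ALONG A TRAINING RUN

Both learners keep one coefficient $c(i)$ per sample, start from $c=0$, and decrease an objective

$$G(c)=\phi(c)+\sum_{i=1}^n\psi_i(c(i)).$$

We assume that $G$ is bounded below and that each $\psi_i$ is closed, convex and finite at $0$. We also assume that $\phi$ is convex and differentiable, with $\phi(c+se_i)\le\phi(c)+s\,\partial_i\phi(c)+s^2/2$ for all $c,s,i$. At the current $c$, define

$$Q_i(s)=s\,\partial_i\phi(c)+\tfrac12s^2+\psi_i(c(i)+s)-\psi_i(c(i)),$$

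$$d(i)=\operatorname*{argmin}_s Q_i(s),\qquad \delta(i)=-Q_i(d(i)).$$

Training on sample $i$ adds $d(i)$ to $c(i)$ and decreases $G$ by at least $\delta(i)$. The **instantaneous hardness** is $a(i)=|d(i)|$. A subscript $t$ denotes the value just before step $t=0,1,\ldots$

**(A) Least-squares SGD.** Suppose the equations $\langle x_i,w\rangle=y_i$ have a solution, and let $w^*$ be the one nearest to the initialization $w_0$. For a learning rate with $\eta\|x_i\|^2\le1$ for all $i$, set

$$w=w_0+\eta\sum_ic(i)x_i,\qquad \phi=\frac{\|w-w^*\|^2}{2\eta},\qquad\psi_i=0.$$

Then $d(i)=y_i-\langle x_i,w\rangle$, and $\delta(i)=d(i)^2/2$ is the loss. The update is the ordinary SGD step.

**(B) Dual coordinate ascent** (Shalev-Shwartz & Zhang, 2013). Consider the objective $\frac12\|w\|^2+\sum_i\ell_i(\langle x_i,w\rangle)$ with convex $\ell_i:\mathbb R\to[0,\infty)$, such as hinge or logistic losses with arbitrary labels. By rescaling the argument of $\ell_i$, we may assume $\|x_i\|=1$. Set $w=\sum_ic(i)x_i$, $\phi=\frac12\|w\|^2$ and $\psi_i(s)=\ell_i^*(-s)$. Then $-G$ is the dual objective, and $a(i)$ is the length of the parameter update.

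### 2.1 PROBLEM FORMULATION

A curriculum is a sequence $i_0,i_1,\ldots$ of samples, with repetitions allowed. Its progress after $T$ steps, and the optimal progress after $k$ steps, are

$$f_T=G(0)-G(c_T),\qquad f_k^*=\max_{i_0,\ldots,i_{k-1}}f_k. \tag{2}$$

We assume $f_k^*>0$. The goal is to achieve $f_T\ge(1-\epsilon)f_k^*$ with $T$ as small as possible. Progress depends on the order of the samples, and we assume no diminishing-returns property.

## 3 CURRICULUM LEARNING FROM HARDNESS HISTORY

### 3.1 A CURRICULUM WITHOUT EXTRA INFERENCE

**Algorithm 1** (DIH sampling)

1. Initialize $r_0=0$.
2. At step $t$, let $R_t=\sum_ir_t(i)$. If $R_t=0$, draw $i_t$ uniformly. Otherwise draw it from
$$p_t(i)=\frac1{2n}+\frac{r_t(i)}{2R_t}.$$
3. Train on $i_t$, update $r$ by Eq. (1), and return to line 2.

The algorithm has no parameters. With a sum tree, it adds $O(\log n)$ work per step.

### 3.2 APPROXIMATION BOUND

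**Theorem 1.** *For every learner of Section 2 and all $k,T\ge1$, Algorithm 1 satisfies*

$$\mathbb E\sqrt{\Big(1-\frac{f_T}{f_k^*}\Big)_+}\le31\sqrt{\frac{(k+nk^{1/3})\log^3(3nT)}{T}}.$$

*In particular, $f_T\ge(1-\epsilon)f_k^*$ with probability at least $0.9$ whenever $T\ge10^5\epsilon^{-1}(k+nk^{1/3})\log^3(3nT)$.*

All proofs are in the Appendix. A learner can trail the benchmark in two ways. It may neglect samples that the benchmark uses, or it may have made updates that now need to be undone. The score (1) addresses both. The weight of a persistently hard sample grows exponentially. A sample that has moved the model a lot also keeps being rehearsed, however easy it currently looks.

### 3.3 REMOVING THE DEPENDENCE ON $n$ BY SCANNING

The next curriculum is given $k$ and may scan the dataset. Its score records how often each sample has offered the largest gain.

**Algorithm 2** (DIH with scans)

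Start with $r=0$ and $m=0$. At each step, let $Z=1+2\sum_ir(i)$ and do one of the following.

1. *Scan*, with probability $1/Z$. Train on some $i\in\operatorname{argmax}_j\delta(j)$, increase $m$ by one, and then add $1/(m+k)$ to $r(i)$.
2. *Rehearse* sample $i$, with probability $2r(i)/Z$. Train on $i$ and leave $r$ unchanged.

**Theorem 2.** *For every learner of Section 2 and every integer $s\ge1$, Algorithm 2 stopped after $sk$ scans takes at most $sk(1+2\log(1+s))$ steps in expectation. Its progress $f$ satisfies*

$$\mathbb E f\ge\Big(1-\frac{2+2\log(1+s)}{s+2}\Big)f_k^*.$$

For $\epsilon\le1/2$, a suitable $s=O(\epsilon^{-1}\log(1/\epsilon))$ gives the bound in the introduction.

## 4 LOWER BOUNDS

Both lower bounds concern learner (A). The first shows that Theorem 2 is optimal up to logarithmic factors.

**Theorem 3.** *Let $k\ge2$, $T\ge1$ and $n\ge10kT$. Consider any randomized curriculum that sees all $n$ residuals at every step, but not the inputs. There is a dataset of $n$ unit-norm samples, with $\eta=1$, on which*

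$$f_T\le\Big(1-\frac{k}{k+2T}\Big)f_k^*$$

*with probability at least $0.9$.*

On this dataset, the gain from a step equals the loss of the chosen sample. If progress were a monotone diminishing-returns function, greedy selection would need only $O(k\log(1/\epsilon))$ steps. That model therefore does not describe SGD in general.

**Definition 1.** A *window* is an interval in $[0,\infty)$ that contains $[b,2b]$ for some $b\ge0$. A curriculum is *instantaneous* if at each step it chooses a window $I_t$ and draws $i_t$ uniformly from the nonempty set $\{i:a_t(i)\in I_t\}$. The window may be random and may depend arbitrarily on the history, the dataset and $w^*$.

Decomposing into level sets shows that this class contains every rule $p_t(i)\propto h_t(a_t(i))$ with $h_t\ge0$ monotone in either direction. With ties broken at random, it includes:

- uniform, loss-proportional and softmax sampling;
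- greedy selection and sampling from any top fraction;
- self-paced selection (Kumar et al., 2010);
- selection of the hardest member of a random batch.

**Theorem 4.** *For every sufficiently small $\epsilon>0$ and every integer $k\ge\epsilon^{-2}$, there is an instance of (A) with $n\le\epsilon^{-4}$ samples in dimension $O(\log(1/\epsilon))$ such that the following holds. For every instantaneous curriculum and every $T\le k\epsilon^{-6/5}$,*

$$\Pr\big[f_T<(1-\epsilon)f_k^*\big]\ge0.9.$$

**Corollary 1.** *Take the instance of Theorem 4 with $k=\lceil\epsilon^{-6}\rceil$. With probability at least $0.9$, Algorithm 1 reaches $(1-\epsilon)f_k^*$ in $O(k\epsilon^{-1}\log^3(1/\epsilon))$ steps. With probability at least $0.9$, any instantaneous curriculum needs more than $k\epsilon^{-6/5}$ steps.*

This follows from Theorems 1 and 4 because $nk^{1/3}\le k$.

*Remarks.* We do not claim that $6/5$ is the best exponent. The instance has inputs of small and unequal norms. The lower bound concerns plain SGD and does not cover weight decay or selection by gradient norm. Our upper bounds do not cover deep networks, mini-batches or the original frozen-mean update.

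## A PROOFS

### A.1 THE GAP TO THE OPTIMAL CURRICULUM

Write $F=f_k^*$, let $c^*$ be the endpoint of an optimal $k$-step curriculum, and set $B=\|c^*\|_1$. Define

$$\Delta=G(c)-G(c^*),\qquad W(i)=\tfrac12\big[(c(i)+d(i))^2-c(i)^2\big].$$

Along any run, $\Delta_t=F-f_t$ is nonincreasing.

**Lemma 1.** *We have $\delta(i)\ge a(i)^2/2$ and $B^2\le2kF$. For any set $A$ containing the supports of $c$ and $c^*$,*

$$\Delta\le\sum_{i\in A}\big[\delta(i)-W(i)+|c^*(i)|\,a(i)\big]. \tag{3}$$

*Proof.* Strong convexity gives $Q_i(s)\ge-\delta(i)+\frac12(s-d(i))^2$. Taking $s=0$ proves the first claim. The squared step lengths of the optimal curriculum therefore sum to at most $2F$, and Cauchy–Schwarz gives the second claim.

Put $s_i=c^*(i)-c(i)$. By convexity of $\phi$,

$$\Delta\le\sum_{i\in A}\big[\tfrac12s_i^2-Q_i(s_i)\big]\le\sum_{i\in A}\big[\delta(i)+s_id(i)-\tfrac12d(i)^2\big].$$

The last summand equals $\delta(i)-W(i)+c^*(i)d(i)$. $\square$

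We also use the Cauchy–Schwarz inequality in the form

$$\frac{(c+d)^2}{q+q'}\le\frac{c^2}{q}+\frac{d^2}{q'}\qquad(q,q'\ge0), \tag{4}$$

with the convention $0/0=0$.

### A.2 PROOF OF THEOREM 1

Set

$$N=k+nk^{1/3},\qquad\rho=\sqrt{NF},\qquad Z_t=\max\{R_t,\rho\},\qquad L=\log(3nT).$$

Then $N\ge\max\{2,k,n\}$, $N^3\ge kn^3$ and $L\ge1$. Abbreviate $a_t=a_t(i_t)$, $D_t=\sum_i\delta_t(i)$ and $W_t=\sum_iW_t(i)$. Let $\mathbb E_t$ denote expectation given the history before step $t$.

Let $\tau$ be the first $t\le T$ with $\Delta_t\le0$, or $T$ if there is none. Call a step $t<\tau$ *tame* if $D_t\le nF/N$, and *wild* otherwise. Denote these sets of steps by $\mathcal T$ and $\mathcal W$. Membership in either is determined before $i_t$ is drawn.

The steps before $\tau-1$ decrease $G$ by less than $F$ in total. Hence $\sum_{t<\tau}\min\{\delta_t(i_t),F\}\le2F$. Since $p_t(i)\ge1/(2n)$,

$$\mathbb E\sum_{t<\tau}\sum_i\min\{\delta_t(i),F\}\le4nF.$$

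The inner sum equals $D_t$ at a tame step and is at least $nF/N$ at a wild step. Therefore

$$\mathbb E\sum_{t\in\mathcal T}D_t\le4nF,\qquad\mathbb E|\mathcal W|\le4N. \tag{5}$$

Let $\sigma=\tau$ if step $\tau-1$ is tame, and $\sigma=\tau-1$ otherwise. We use $\sigma$ only in pathwise bounds. Every tame step precedes $\sigma$, and

$$\sum_{t<\sigma}a_t^2\le4F. \tag{6}$$

**Lemma 2 (rehearsal).** $\ \mathbb E\sum_{t\in\mathcal T}(-W_t)/Z_t\le7\rho$.

*Proof.* Define

$$q_t(i)=r_t(i)+R_t/n,\qquad V_t=\sum_i\frac{c_t(i)^2}{q_t(i)},\qquad\omega_t=\frac{R_t}{Z_t}.$$

Since $|c_t(i)|\le r_t(i)$, we have $0\le V_t\le R_t$. Each $q_t(i)$ is nondecreasing in $t$, and step $t$ increases $q_t(i_t)$ by at least $a_t$. So Eq. (4) gives $V_{t+1}-V_t\le a_t$.

If $R_t>0$, then $p_t=q_t/(2R_t)$, and

$$\mathbb E_t[V_{t+1}-V_t]\le\sum_ip_t(i)\frac{2W_t(i)}{q_t(i)}=\frac{W_t}{R_t}.$$

Thus $-W_t/Z_t\le\omega_t\mathbb E_t[V_t-V_{t+1}]$. This also holds when $R_t=0$, because then $\omega_t=0$ and $W_t\ge0$.

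The sequence $\omega_t\in[0,1]$ is nondecreasing and changes only when $R_t<\rho$. For such $t<\sigma$, Eq. (6) gives $V_{t+1}\le R_{t+1}\le\rho+2\sqrt F\le3\rho$. Summation by parts yields

$$\sum_{t<\sigma}\omega_t(V_t-V_{t+1})=\sum_{t<\sigma}(\omega_{t+1}-\omega_t)V_{t+1}-\omega_\sigma V_\sigma\le3\rho.$$

Removing the wild steps increases the left side by at most $\sum_{t\in\mathcal W,\,t<\sigma}a_t\le2\sqrt{F|\mathcal W|}$. By Eq. (5), this has expectation at most $4\rho$. $\square$

**Lemma 3 (discovery).** *For every $i$, $\ B\,\mathbb E\sum_{t\in\mathcal T}a_t(i)/Z_t\le6L\rho$.*

*Proof.* Put $\bar q_t=r_t(i)+Z_t/n$. This sequence is nondecreasing, and $p_t(i)\ge\bar q_t/(2Z_t)$. The function $q\mapsto q\log(1+a/q)$ is nondecreasing and is at least $\min\{a,q\}\log2$. Hence

$$\mathbb E_t\log\frac{\bar q_{t+1}}{\bar q_t}\ge\frac{\bar q_t}{2Z_t}\log\Big(1+\frac{a_t(i)}{\bar q_t}\Big)\ge\frac13\min\Big\{\frac{a_t(i)}{Z_t},\frac1n\Big\}.$$

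By Eq. (6), $Z_\sigma\le\sqrt{2T}\rho$. So $\bar q_\sigma/\bar q_0\le2nZ_\sigma/\rho\le3nT$, and

$$\mathbb E\sum_{t\in\mathcal T}\min\{a_t(i)/Z_t,\,1/n\}\le3L.$$

At a tame step, $a_t(i)/Z_t\le\sqrt{2D_t}/\rho\le\sqrt{2n}/N$. Consequently,

$$\mathbb E\sum_{t\in\mathcal T}\frac{a_t(i)}{Z_t}\le3L\max\Big\{1,\frac{\sqrt2\,n^{3/2}}N\Big\}.$$

Multiply by $B\le\sqrt{2kF}$, and use $k\le N$ and $kn^3\le N^3$. $\square$

*Proof of Theorem 1.* Let $X=\sum_{t<\tau}\Delta_t/Z_t\ge0$. Use $\Delta_t\le F$ at wild steps, and Eq. (3) with $A=[n]$ at tame steps. Then Eq. (5) and Lemmas 2 and 3 give

$$\mathbb EX\le\frac{4NF}\rho+\frac{4nF}\rho+7\rho+6L\rho\le21L\rho.$$

Now work on the event $\Delta_T>0$, where $\tau=T$. Put $S=\sum_{t<T}\Delta_t$, so that $T\Delta_T\le S\le Z_TX$. Since $\Delta_t\ge\frac12\sum_{s=t}^{T-1}a_s^2$, we have $2S\ge\sum_{t<T}(t+1)a_t^2$. By Cauchy–Schwarz,

$$R_T^2\le\Big(\sum_{t<T}\frac1{t+1}\Big)\sum_{t<T}(t+1)a_t^2\le2LS.$$

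It follows that $S\le\max\{\rho,\sqrt{2LS}\}X$, and so $\sqrt S\le\rho+\sqrt{2L}\,X$. Therefore

$$\mathbb E\sqrt{T(\Delta_T)_+}\le\rho+21\sqrt2\,L^{3/2}\rho\le31L^{3/2}\sqrt{NF}.$$

Dividing by $\sqrt{TF}$ proves the first claim. Markov's inequality gives the second. $\square$

### A.3 PROOF OF THEOREM 2

Let $S=\{i:r(i)>0\}$, which contains the support of $c$. Define

$$\bar\delta=\max_i\delta(i),\qquad R=\sum_ir(i),\qquad\Lambda=(m+2k)\Delta+\frac14\sum_{i\in S}\frac{c(i)^2}{r(i)}.$$

The support of $c^*$ has at most $k$ elements, and $W(i)\ge0$ outside $S$. So Lemma 1 gives

$$\Delta\le\sum_{i\in S}[\delta(i)-W(i)]+k\bar\delta+B\sqrt{2\bar\delta}. \tag{7}$$

Rehearsing $i$ changes $\Lambda$ by at most $-(m+2k)\delta(i)+W(i)/(2r(i))$. It has probability $2r(i)/Z$, and $r(i)\ge1/(m+k)$. Its contribution to the expected change of $\Lambda$ is therefore at most $[W(i)-\delta(i)]/Z$.

Put $u=m+1+k$. By Eq. (4), a scan changes $\Lambda$ by at most $\Delta-(u+k)\bar\delta+u\bar\delta/2$. Adding all contributions and using Eq. (7), the expected change of $\Lambda$ is at most

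$$\frac1Z\Big(B\sqrt{2\bar\delta}-\frac{u\bar\delta}2\Big)\le\frac{B^2}{Zu}.$$

The expected change of $R$ is $1/(Zu)$. Hence $\Lambda-B^2R$ is a supermartingale starting at $2kF$.

Up to scan number $sk$, we have $R\le\log(1+s)$. Each scan therefore takes at most $1+2\log(1+s)$ steps in expectation. The stopped supermartingale is bounded below because $G$ is. Optional stopping gives, at the final step,

$$(s+2)k\,\mathbb E\Delta\le2kF+B^2\log(1+s)\le2kF\big(1+\log(1+s)\big).\qquad\square$$

### A.4 PROOF OF THEOREM 3

Take orthonormal vectors $v_1,\ldots,v_k,v'_1,\ldots,v'_n$. Set $w_0=\sum_jv_j$, and let all labels be zero. Place the inputs $v_1,\ldots,v_k$ at a uniformly random $k$-subset $A$ of the indices. For $i\notin A$, let

$$x_i=w_0/k+\sqrt{1-1/k}\;v'_i.$$

Then $w^*=0$, and training once on each member of $A$ reaches it. So $f_k^*=G(0)=k/2$.

Until a member of $A$ is selected,

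$$w=zw_0+\sqrt{1-1/k}\,\sum_ic(i)v'_i,\qquad z=1+\frac1k\sum_ic(i).$$

During this period, every index $i$ has prediction $z+(1-1/k)c(i)$, whether or not it lies in $A$. Simulate the curriculum for $T$ steps on these predictions. The simulation is independent of $A$, so it meets $A$ with probability at most $kT/n\le0.1$.

If it does not, the simulation coincides with the true run. At most $T$ coefficients are then nonzero, so

$$\|w_T\|^2\ge kz^2+\frac{k^2(1-z)^2}{2T}\ge k\cdot\frac k{k+2T}.$$

By averaging, some fixed $A$ has the stated property. $\square$

*Remarks.* For a curriculum of random length, apply the theorem with $T$ equal to twice its expected length, rounded up. Since $f\le f_k^*$ on this dataset, the bound $\Omega(k/\epsilon)$ also applies to guarantees in expectation.

### A.5 PROOF OF THEOREM 4

The model will behave like heat on a chain, with a sink at the left end and ever larger reservoirs to the right. The benchmark drains the heat directly into the sink. An instantaneous curriculum cannot separate the useful samples from far more numerous ones that push heat to the right.

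**The dataset.** Let $J$ be the largest integer with $(9/400)^J\ge1000\epsilon$, and let $\xi=50\log(1/\epsilon)/k$. Then $100^J=\Theta(\epsilon^{-\alpha})$, where $\alpha=\log100/\log(400/9)\in(1.21,1.22)$. For small $\epsilon$, it follows that

$$J\ge2,\qquad\xi\le100^{-J},\qquad T\xi\le100^{J-1}. \tag{8}$$

Put $u_0=0$, $u_l=(5/3)^l$ for $l\ge1$, and $\lambda_e=u_{e+1}-u_e$. Then $\lambda_e\ge1$, and $\lambda_j/\lambda_e\le(5/3)^{j-e}$ for $e<j$.

Let $v_1,\ldots,v_J$ be an orthonormal basis of $\mathbb R^J$, and set $v_0=0$. For each *edge* $e=0,\ldots,J-1$, define

$$z_e=\big(6^{-e}v_e-6^{-e-1}v_{e+1}\big)/\lambda_e.$$

Then $\|z_0\|^2=1/100$, and $\|z_e\|^2=\frac{37}{16}100^{-e}\le1/40$ for $e\ge1$.

For every edge $e$ and every $s=0,\ldots,7J$, include $10^{4e}2^s$ copies of the input $\sqrt\xi\,2^{-s}z_e$, with label zero. This gives

$$n\le(128\cdot10^4)^J\le(400/9)^{4J}\le\epsilon^{-4}.$$

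Take $\eta=1$ and $w_0=v_1/6$. The inputs span $\mathbb R^J$, so $w^*=0$. Since $w_0$ is parallel to $z_0$, training $k$ times on $\sqrt\xi z_0$ multiplies $\|w\|^2$ by $(1-\xi/100)^{2k}\le\epsilon$. Thus

$$f_k^*\ge(1-\epsilon)G(0). \tag{9}$$

**The dynamics.** Write $w=\sum_lm_l6^{-l}v_l$, and call $m_l$ the mass at node $l$. Define temperatures, tail masses and slopes by

$$\theta_0=0,\qquad\theta_l=\frac{m_l}{36^l},\qquad M_l=\sum_{l'\ge l}m_{l'},\qquad g_e=\langle z_e,w\rangle=\frac{\theta_e-\theta_{e+1}}{\lambda_e}.$$

A sample of type $(e,s)$ has hardness $\sqrt\xi\,2^{-s}|g_e|$. Training on it moves mass

$$\mu=\xi4^{-s}|g_e|/\lambda_e$$

from the hotter endpoint of the edge to the colder one. Mass entering node $0$ disappears. Among the tail masses, only $M_{e+1}$ changes. The step multiplies $g_e$ by a factor in $[39/40,1]$, so the two temperatures do not cross and all masses stay nonnegative.

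**The potential.** For $1\le l\le j<J$, define

$$\Sigma_{j,l}=\sum_{l'=l}^j60^{l'-j}\in\big[1,\tfrac{60}{59}\big),\qquad A_{j,l}=M_{j+1}+\frac{M_l-M_{j+1}}{\Sigma_{j,l}}.$$

Each $A_{j,l}$ is a convex combination of $M_l$ and $M_{j+1}$. Set

$$\Phi_j=\min_{1\le l\le j}A_{j,l}+\frac{M_{j+1}}{1000}\quad(j<J),\qquad\Phi_J=M_J,\qquad\Phi=\max_{1\le j\le J}0.9^{-j}\Phi_j.$$

Initially $\Phi=1/0.9$. For every $j$, the definitions give

$$\tfrac{59}{60}M_j\le\Phi_j\le1.001M_j. \tag{10}$$

**Lemma 4.** *Let $j<J$.*

*(a) If $l$ minimizes $A_{j,l}$, then $-g_{l-1}\le\theta_j/u_j$.*

*(b) If $j$ attains the maximum in $\Phi>0$, then $m_j\ge M_j/12>0$ and $\frac{25}{24}\theta_j/u_j\le g_j\le\Phi_j/2$.*

*Proof.* (a) Let $h=A_{j,l}-M_{j+1}$. Then $h\le m_j$. Also $M_{l'}-M_{j+1}\ge h\Sigma_{j,l'}$ for $1\le l'\le j+1$, where $\Sigma_{j,j+1}=0$, with equality at $l'=l$.

Comparing $l'=l$ with $l'=l+1$ gives $m_l\le h60^{l-j}$. If $l\ge2$, comparing with $l'=l-1$ gives $m_{l-1}\ge h60^{l-1-j}$. In terms of temperatures,

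$$\theta_l\le h60^{-j}u_l,\qquad\theta_{l-1}\ge h60^{-j}u_{l-1}.$$

The second inequality is trivial for $l=1$. Therefore $-g_{l-1}\le h60^{-j}\le m_j60^{-j}=\theta_j/u_j$.

(b) We have $\Phi_{j+1}\le0.9\Phi_j$. By Eq. (10),

$$M_{j+1}\le\tfrac{60}{59}\cdot0.9\cdot1.001\,M_j\le\tfrac{11}{12}M_j.$$

Hence $m_j\ge M_j/12$, $m_{j+1}\le11m_j$ and $\theta_{j+1}\le\frac{11}{36}\theta_j$. The lower bound on $g_j$ follows from $\lambda_j=\frac23u_j$. The upper bound follows from $g_j\le m_j/36$ and Eq. (10). $\square$

**Lemma 5.** *From any state with nonnegative masses and $\Phi>0$, and for any window, the next value $\Phi'$ is positive and satisfies*

$$\mathbb E[1/\Phi']\le(1+8\xi100^{-J})/\Phi.$$

*Proof.* Let $j$ attain the maximum in $\Phi$. We will find a random variable $Y$ such that

$$\Phi_j'\ge(1+Y)\Phi_j,\qquad|Y|\le\xi/2,\qquad\mathbb EY\ge-7\xi100^{-J}. \tag{11}$$

This suffices. Indeed, $\Phi'\ge(1+Y)\Phi$ and $1/(1+Y)\le1-Y+2Y^2$, while $\xi\le100^{-J}$.

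If $j=J$, only edge $J-1$ changes $\Phi_J=m_J$. Since $\lambda_{J-1}=0.4u_J$, the decrease is at most $\xi\theta_J/\lambda_{J-1}^2\le7\xi100^{-J}m_J$. Take $Y=-7\xi100^{-J}$.

Now let $j<J$. Call an edge $e<j$ *masked* if $-g_j\le g_e<0$. A step on edge $e$ that moves mass $\mu$ falls into one of five cases.

1. If $e>j$, then $\Phi_j$ is unchanged.
2. If $e=j$, then $M_{j+1}$ increases by $\mu$, so $\Phi_j$ increases by at least $\mu/1000$.
3. If $e<j$ and $g_e\ge0$, then $M_{e+1}$ does not decrease, and neither does $\Phi_j$.
4. If $e<j$ and $g_e<-g_j$, then Lemma 4(b) gives, after the step,
$$-g_e'\ge\tfrac{39}{40}g_j>\theta_j/u_j\ge\theta_j'/u_j.$$
By Lemma 4(a), $l=e+1$ is not a minimizer in the new state. The other $A_{j,l}$ are unchanged, so $\Phi_j$ does not decrease.
5. If $e$ is masked, then $\Phi_j$ decreases by at most $\mu$.

Let $\mu_e$ be the mass moved across edge $e$ in this step, which is zero unless $e$ is selected. Define

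$$Y=\frac1{\Phi_j}\Big(\frac{\mu_j}{1000}-\sum_{e\text{ masked}}\mu_e\Big).$$

The five cases give the first condition in (11). At most one term is nonzero, and it is at most $\xi g_j\le\xi\Phi_j/2$. This gives the second condition.

For the third, let the window $I$ contain $n_I$ samples. Let $\sigma_e$ be the sum of those values $\sqrt\xi\,2^{-s}|g_e|$, $0\le s\le7J$, that lie in $I$. The multiplicities were chosen so that

$$\mathbb E\mu_e=\frac{\sqrt\xi\,10^{4e}}{n_I\lambda_e}\,\sigma_e. \tag{12}$$

Fix a masked edge $e$ with $\sigma_e>0$, and let $y$ be its largest value in $I$. Then $\sigma_e\le2y$ and $y\le\sqrt\xi g_j$. Because $I$ is a window containing $y>0$, it contains an interval $[b,2b]$ with $b\le y\le2b$.

The values of edge $j$ start at $\sqrt\xi g_j\ge b$ and halve $7J$ times. There are two possibilities.

- One of them lies in $[b,2b]$. Then $\sigma_j\ge y/2\ge\sigma_e/4$, and Eq. (12) gives $\mathbb E\mu_e\le4\cdot6000^{-(j-e)}\,\mathbb E\mu_j$.
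- All of them exceed $2b$. Then $y<\sqrt\xi\,2^{-7J}g_j$, so $\mu_e\le\sqrt\xi\,y\le\xi100^{-J}g_j$ surely.

Masked edges of the first kind contribute at most $\frac4{5999}\mathbb E\mu_j\le\frac1{1000}\mathbb E\mu_j$ in total. Those of the second kind contribute at most $\xi100^{-J}g_j$ in total, since only one edge is selected. Hence $\mathbb EY\ge-\xi100^{-J}$, which proves (11). $\square$

*Proof of Theorem 4.* Lemma 5 holds conditionally on the history and the chosen window. By Eq. (8), after $T$ steps,

$$\mathbb E[1/\Phi]\le0.9\exp(0.08)<1.$$

With probability at least $0.9$, we therefore have $\Phi\ge1/10$. On this event, let $j$ attain the maximum in $\Phi$. Then $m_j\ge M_j/12$, by Lemma 4(b) if $j<J$ and trivially if $j=J$. Eq. (10) gives $m_j\ge\Phi_j/13\ge0.9^j/130$. Consequently,

$$\frac{\|w_T\|^2}{\|w_0\|^2}\ge\frac{36\,m_j^2}{36^j}\ge\frac{36}{130^2}\Big(\frac9{400}\Big)^J>2\epsilon.$$

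Together with Eq. (9), this gives $f_T<(1-2\epsilon)G(0)\le(1-\epsilon)f_k^*$. $\square$

## REFERENCES

- A. Beggs. On the convergence of reinforcement learning. *J. Economic Theory*, 2005.
- Z. Borsos, A. Krause, K. Levy. Online variance reduction for stochastic optimization. *COLT*, 2018.
- Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Thinking inside the ball: near-optimal minimization of the maximal loss. arXiv:2105.01778, 2021.
- P. Christiano, J. Kelner, A. Mądry, D. Spielman, S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. *STOC*, 2011.
- R. DeVore, V. Temlyakov. Some remarks on greedy algorithms. *Adv. Comput. Math.*, 1996.
- T. Glasmachers, U. Dogan. Accelerated coordinate descent with adaptive coordinate frequencies. *ACML*, 2013.
- L. Jones. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Ann. Statist.*, 1992.
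- J. Klusowski, J. Siegel. Sharp convergence rates for matching pursuit. arXiv:2307.07679, 2023.
- M. P. Kumar, B. Packer, D. Koller. Self-paced learning for latent variable models. *NeurIPS*, 2010.
- E. Livshits. On the recursive greedy algorithm. *Izv. Math.* 70(1), 2006.
- E. Livshits. Lower bounds for the rate of convergence of greedy algorithms. *Izv. Math.* 73(6), 2009.
- Z. Lu, L. Xiao. On the complexity analysis of randomized block-coordinate descent methods. *Math. Program.*, 2015.
- Y. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM J. Optim.*, 2012.
- J. Nutini et al. Convergence rates for greedy Kaczmarz algorithms, and faster randomized Kaczmarz rules using the orthogonality graph. arXiv:1612.07838, 2016.
- S. Shalev-Shwartz, Y. Wexler. Minimizing the maximal loss: how and why. *ICML*, 2016.
- S. Shalev-Shwartz, T. Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. *JMLR*, 2013.
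- D. Weinshall, D. Amir. Theory of curriculum learning, with convex loss functions. arXiv:1812.03472, 2018.
- T. Zhou, S. Wang, J. Bilmes. Curriculum learning by dynamic instance hardness. *NeurIPS*, 2020. We refer to the earlier manuscript, *Dynamic Instance Hardness*.
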